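# Tight Hardness of Representative Selection via the Minimum Distance of Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

*Representative Selection for Learning* (RSL) asks which $k$ points of a dataset to label so that the resulting classifier is as accurate as possible. Kazemi et al. (2023) proved an almost-polynomial hardness of approximation for RSL under the Exponential Time Hypothesis. Their task, Fit-or-Not (FoN), has $n$ features with independent hidden types. We determine the approximability of RSL on two natural extensions of this task.

When the types have limited independence, it is NP-hard to distinguish optimal normalized accuracy $1-\varepsilon$ from $n^{-1+\varepsilon}$. Under randomized reductions the second value drops to $(1+\varepsilon)(k/n)^2$. A greedy rule always attains $(k/n)^2$, so even the leading constant is tight. When the types are fully independent and each of the $m$ labels is a parity of types, no polynomial factor in $n$ is achievable unless P = NP. Unless NP ⊆ BPP, the best factor for this task is $k/m$, which an arbitrary selection attains.

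## 1 Introduction

Labels are often much more expensive than data, so one would like to label a few representative points and infer the rest. How well can an efficient algorithm choose those points?

Kazemi et al. (2023) gave the first subconstant hardness result for this question. In their FoN task, each of $n$ features is secretly red or blue. A data point names two features, and its label says whether their colors agree. By a reduction from densest $k$-subgraph, they ruled out the approximation factor $n^{-1/\mathrm{poly}\log\log n}$ under the Exponential Time Hypothesis (ETH).

That theorem leaves open whether RSL admits a factor such as $n^{-0.01}$. Its hypothesis has also since been refuted (see MIT Hardness Group, 2026). The best replacement we know of combines the same reduction with a newer bound of Manurangsi. It rules out $2^{-(\log n)^{1-\varepsilon}}$ under Almost-ETH, which says that 3-SAT on $v$ variables has no $2^{v^{1-\Omega(1)}}$-time algorithm.

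We obtain polynomial, and in fact optimal, hardness from NP-hardness alone. It is enough to relax either one of the two restrictions in FoN. In *$\tau$-FoN*, points and labels are as before, but the colors are only $\tau$-wise independent. In *Parity-FoN*, the colors stay fully independent, but a point may name more than two features. In both tasks, training is Gaussian elimination, so all the difficulty lies in the selection.

| Task | Factor ruled out | Assumption | Factor achievable |
|---|---|---|---|
| FoN (Kazemi et al.) | $n^{-1/\mathrm{poly}\log\log n}$ | ETH | $\Omega(n^{-1/4-\varepsilon})$ |
| FoN (via Manurangsi) | $2^{-(\log n)^{1-\varepsilon}}$ | Almost-ETH | $\Omega(n^{-1/4-\varepsilon})$ |
| $\tau$-FoN (Theorem 1) | $n^{-1+\varepsilon}$ | P ≠ NP | $(k/n)^2$ |
| $\tau$-FoN (Theorem 2) | $(1+\varepsilon)(k/n)^2$ and $n^{-2+\varepsilon}$ | NP ⊄ BPP | $(k/n)^2$ |
| Parity-FoN (Corollary 1) | $n^{-C}$ for every $C$ | P ≠ NP | $k/m$ |
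| Parity-FoN (Corollary 1) | $(1+\varepsilon)k/m$ and $m^{-1+\varepsilon}$ | NP ⊄ BPP | $k/m$ |

The last column shows that some relaxation is necessary, because unmodified FoN is too easy to support our bounds. We improve the hardness of RSL, and claim no new hardness for that special case.

Our contributions are: 1) deterministic NP-hardness of RSL within polynomial factors, even when near-perfect accuracy is attainable, 2) the exact approximation thresholds of two RSL tasks, for every budget exponent, and 3) complementary results showing that the independence and the budget in our theorems cannot be raised by much.

## 2 Related Work

**Hardness of RSL and densest subgraphs:** The bound of Kazemi et al. (2023) rests on Manurangsi (2017). Manurangsi's 2026 bound under Almost-ETH is stated in MIT Hardness Group (2026, Section 5). Densest $k$-subgraph has an $\Omega(n^{-1/4-\varepsilon})$-approximation (Bhaskara et al., 2010), which limits what this route can give. Our Lemma 1 is the linear-algebraic form of the two lemmas of Kazemi et al.

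**Linear systems and subspaces:** Maximizing the number of satisfied rational linear equations is hard within polynomial factors (Amaldi & Kann, 1995), and within a nearly linear factor under randomized reductions (Feige & Reichman, 2006). Håstad & Venkatesh (2004) amplify gaps over $\mathbb F_2$ by adding equations together. We follow the general plan of amplifying a gap and then sampling, which goes back to Berman & Schnitger (1992). Hardt & Moitra (2013) study real subspaces that contain many given points, and prove hardness under the Small-Set Expansion Hypothesis.

**Minimum distance of codes:** Our reductions start from this problem. It is NP-hard within every constant factor (Cheng & Wan, 2012; Austrin & Khot, 2014) and within polynomial factors (Hair & Sahai, 2026). We use the fact that sparse noise usually misses a light codeword but randomizes every heavy one. Barta et al. (2020) used the same fact for witness encryption.

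**Small-bias sets:** Our derandomization uses the sets of Alon et al. (1992), and expander walks in the manner of Alon et al. (1995). Lemma 3 is a simplified form of the wide replacement walk of Ta-Shma (2017). The idea is his, and we include a short proof of the version we need. See Hsieh et al. (2026) for another simplification.

## 3 Notation & Problem Definition

Logarithms are base 2. Vectors and subspaces are over $\mathbb F_2$ unless stated otherwise, and matrices are treated as vectors with the entrywise inner product. A random vector $z$ is *$\beta$-biased* if $|\mathbb E(-1)^{\langle w,z\rangle}|\le\beta$ for every $w\ne0$. A list is $\beta$-biased if a uniformly random entry of it is.

**Definition 1 (RSL with binary labels).** The input consists of $m$ distinct data points, a description of the distribution of their hidden labels, and a budget $k$. The algorithm selects a set $S$ of at most $k$ points. A learner then sees the labels of $S$ and predicts all $m$ labels. The utility $u(S)$ is the largest expected *normalized accuracy*, $2\cdot\mathrm{accuracy}-1$, of any learner.

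Write $\mathrm{OPT}(k)=\max_{|S|\le k}u(S)$. An algorithm has *approximation factor* $\alpha$ if it always returns $S$ with $u(S)\ge\alpha\,\mathrm{OPT}(k)$.

## 4 Theoretical Findings: Tight Hardness Results for RSL

We generate the hidden types by the standard linear construction of $\tau$-wise independent bits.

**Definition 2 ($\tau$-FoN).** There are $n$ features, with public binary vectors $g_1,\dots,g_n$, any $\tau$ of which are linearly independent. A hidden vector $\sigma$ is drawn uniformly. Feature $i$ is blue if $\langle\sigma,g_i\rangle=1$ and red otherwise. A data point is a pair $\{i,j\}$ of features, and its label is 1 exactly when their types agree. An instance is *complete* if all $\binom n2$ pairs are data points.

Any $\tau$ types are thus independent and uniform, and FoN is the case $\tau=n$. For an example with $n=4$ and $\tau=3$, let $g_1,g_2,g_3$ be unit vectors and let $g_4$ be their sum. The number of blue features is always even, so the label of $\{1,2\}$ reveals the label of $\{3,4\}$.

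Throughout, $\varepsilon\in(0,1/4)$ is a fixed rational and $k^+=k+\lfloor k^{1-\varepsilon}\rfloor$. Our lower bounds hold even if the algorithm may use this larger budget.

**Theorem 1.** *Given a complete $\tau$-FoN instance with $\tau\ge k^{1-\varepsilon}$, it is NP-hard to distinguish*
$$\mathrm{OPT}(k)\ge1-\varepsilon\qquad\text{from}\qquad \mathrm{OPT}(k^+)\le n^{-1+\varepsilon}.$$
*Hence, unless P = NP, no polynomial-time RSL algorithm has factor $n^{-1+\varepsilon}$ on $\tau$-FoN, for any $\varepsilon$.*

**Proof Sketch (full proof in Appendix B).** *A selection determines exactly the labels in its linear span, so the goal is to find a $k$-dimensional subspace containing many of the vectors $g_i+g_j$. Given a code with generator rows $a_1,\dots,a_M$, we build the $g_i$ from short sums of rank-one matrices $a_jy^\top$. If a message $w$ has a light codeword, almost all these sums lie in $\{Z:w^\top Z=0\}$. If all nonzero codewords are heavy, the sums have bias about $n^{-1/2}$, so few pairs share a coset of any subspace of large codimension. A short Vandermonde suffix supplies the independence.*

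With randomness we reach the exact threshold.

**Theorem 2.** *Fix a rational $\kappa\in(0,1)$. Given a complete $\tau$-FoN instance with $k=(1-o(1))n^\kappa$ and $\tau\ge k/(5\log n)$, it is NP-hard under bounded-error randomized reductions to distinguish*
$$\mathrm{OPT}(k)\ge1-\varepsilon\qquad\text{from}\qquad \mathrm{OPT}(k^+)\le(1+\varepsilon)(k/n)^2 .$$
*Hence, unless NP ⊆ BPP, neither factor $(1+\varepsilon)(k/n)^2$ nor factor $n^{-2+\varepsilon}$ is achievable in polynomial time, for any $\varepsilon$.*

**Proof Sketch (full proof in Appendix C).** *We draw the sums independently. A union bound over subspaces and forests shows that, when all nonzero codewords are heavy, the determined pairs never contain a forest with many more than $k$ edges.*

The same constructions apply to fully independent types.

**Definition 3 (Parity-FoN).** The $n$ features have independent uniform types. A data point is any vector in $\{0,1\}^n$. Its label is 1 exactly when an even number of its nonzero features are blue.

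FoN is the case in which every point has two nonzero features.

**Corollary 1.** *For Parity-FoN:*

1. *For every constant $C$, it is NP-hard to distinguish $\mathrm{OPT}(k)\ge1-\varepsilon$ from $\mathrm{OPT}(k^+)\le n^{-C}$.*
2. *For every rational $\kappa\in(0,1)$, with $k=(1-o(1))m^\kappa$, it is NP-hard under bounded-error randomized reductions to distinguish $\mathrm{OPT}(k)\ge1-\varepsilon$ from $\mathrm{OPT}(k^+)\le(1+\varepsilon)k/m$.*

In every task covered by Definition 1, memorizing any $k$ labels and guessing the rest gives utility $k/m$. Part 2 is therefore the strongest hardness of approximation that RSL can have.

We also get a stronger form of the conclusion that Kazemi et al. draw about surrogate objectives.

**Corollary 2.** *Assume P ≠ NP, and consider any deterministic polynomial-time selector, such as one that optimizes a surrogate function. There are infinitely many $\tau$-FoN instances on which the best selection has expected accuracy at least $1-\varepsilon$, while the selector's has expected accuracy at most $\frac12+n^{-1+\varepsilon}$.*

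The next result shows how little room remains in the parameters.

**Proposition 1.** *The following hold for $\tau$-FoN with $1\le k<n$.*

1. *A set of at most $k$ points with $u(S)\ge(k/n)^2$ can be found in polynomial time.*
2. *If $\tau\ge\min\{n,2k+2\}$, and in particular for FoN, factor $\Omega(n^{-1/4-\varepsilon})$ is achievable in polynomial time.*
3. *If a complete instance has $k\le n^\kappa$ for a fixed $\kappa<1$, and $\mathrm{OPT}(k)\ge1/2$, then $\tau=O(k/\log n)$.*
4. *Given a rational $\eta\in(0,1)$ with $\mathrm{OPT}(k)\ge1-\eta^2$, a set with $|S|\le(1+\eta)k$ and $u(S)\ge1-2\eta$ can be found in polynomial time.*

So in Theorem 2 the factor is optimal up to $1+\varepsilon$, and the independence is optimal up to a constant. Moreover, for small $\varepsilon$ the extra budget cannot be a fixed fraction of $k$.

The recent theorem of Hair & Sahai (2026) is used only to obtain the value $1-\varepsilon$ in the first case of each gap. With only the classical constant-factor hardness of minimum distance, we prove Theorems 1 and 2 with $n^{-\varepsilon}$ in place of $1-\varepsilon$. This already rules out the factors $n^{-1+\varepsilon}$, $n^{-2+\varepsilon}$, $n^{-C}$ and $m^{-1+\varepsilon}$ in the table.

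## 5 Conclusion

Even when a few labels suffice to classify almost a whole dataset, and training is easy, an efficient selector cannot in general beat the trivial guarantee unless NP ⊆ BPP. Polynomial gaps already follow from P ≠ NP. It remains open to derandomize Theorem 2 fully, and to decide whether unmodified FoN is hard within some polynomial factor.

## Appendix A Preliminaries for the Proofs

In both tasks, every label has the form $1+\langle\sigma,z\rangle$ for a uniform hidden $\sigma$ and a known *label vector* $z$. In $\tau$-FoN the label vector of $\{i,j\}$ is $g_i+g_j$. In Parity-FoN it is the data point itself.

**Lemma 1.** *The utility $u(S)$ is the fraction of data points whose label vectors lie in the span of those of $S$. It is attained by predicting with any $\sigma'$ consistent with the observed labels. Consequently, $\mathrm{OPT}(k)$ is the largest fraction of data points whose label vectors lie in one subspace of dimension at most $k$.*

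*Proof.* Let $U$ be the span. Given the observed labels, $\sigma$ is uniform on a coset of $U^\perp$. If $z\in U$, then $\langle\sigma,z\rangle$ is constant on this coset, so every consistent $\sigma'$ predicts it correctly. If $z\notin U$, it is uniform on the coset, so every learner is correct with probability exactly $1/2$.

For the last claim, the label vectors inside a subspace of dimension at most $k$ are spanned by at most $k$ of them. ∎

In particular, $u(S)$ is computable in polynomial time. An algorithm with factor $\alpha$ therefore distinguishes $\mathrm{OPT}\ge c$ from $\mathrm{OPT}<\alpha c$. The "hence" parts of both theorems follow by applying the gap statements with smaller $\varepsilon$, and with small $\kappa$ for the factor $n^{-2+\varepsilon}$.

Let $q(k)$ be the largest number of indices $i$ with $g_i$ in one subspace of dimension at most $k$. The pairwise sums of these vectors lie in the same subspace. So every complete instance satisfies
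$$\mathrm{OPT}(k)\ \ge\ \binom{q(k)}2\Big/\binom n2\ \ge\ \Big(\frac{q(k)-1}{n}\Big)^2. \tag{1}$$

**The starting problem.** An instance of $\mathrm{GapMDP}_\gamma$ consists of vectors $a_1,\dots,a_M$ spanning $\mathbb F_2^d$ and a positive integer $\Delta$. Let $\mathrm{wt}(w)=|\{j:\langle w,a_j\rangle=1\}|$.

- In a YES instance, some $w\ne0$, called a *witness*, has $\mathrm{wt}(w)\le\Delta$.
- In a NO instance, every $w\ne0$ has $\mathrm{wt}(w)>\gamma\Delta$.

**Fact 1.** $\mathrm{GapMDP}_\gamma$ is NP-hard under deterministic polynomial-time reductions for every constant $\gamma$ (Cheng & Wan, 2012; Austrin & Khot, 2014), and for $\gamma=M^{1/2}$ (Hair & Sahai, 2026, Theorem 1.6).

We pad with zero vectors so that $M$ is a large power of two, and we use either a large constant $\gamma$ or $\gamma=\log^2M$. We may assume $d\ge\log M$, since otherwise all $w$ can be enumerated. We may also assume $\gamma\Delta<M$, since otherwise the instance is not a NO instance. With $\delta=\Delta/M$, we have
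$$\log M\le d\le M,\qquad 1/M\le\delta<1/\gamma .$$
All asymptotics are for $M\to\infty$. We use the inequality $1-x\ge4^{-x}$ for $0\le x\le1/2$, and two standard constructions.

**Fact 2** (Alon et al., 1992). Let $L\ge1$ and $\beta\in(0,1)$, and let $Q$ be the least power of two with $Q\ge L/\beta$. A $\beta$-biased list of exactly $Q^2$ vectors in $\mathbb F_2^L$ can be built in time $\mathrm{poly}(Q)$.

**Fact 3** (a fixed power of the Margulis–Gabber–Galil graph; Hoory et al., 2006, Section 8). There is a constant power of two $D$ such that, for every $M$, one can build in polynomial time an undirected $D$-regular multigraph on $M^2$ vertices whose walk matrix has all nontrivial eigenvalues in $[-1/4,1/4]$.

For real functions on a finite set, inner products and operator norms refer to the uniform probability measure. We write $\mathbf 1$ for the constant function and $J$ for the projection $f\mapsto(\mathbb Ef)\mathbf 1$.

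## Appendix B Proof of Theorem 1

We need two lemmas. The first turns a distance gap into a bias gap. The second lowers the bias to nearly the inverse square root of the list size.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Given an instance of $\mathrm{GapMDP}_\gamma$ with $\gamma\ge20$ and a power of two $r\ge M$, one can build in time $\mathrm{poly}(r)$ a list $(Z_x)_{x\in G}$ of $d\times r$ binary matrices, indexed by some $G=\mathbb F_2^b$ with $|G|\le r^{C_0}$, such that:*

1. *For a NO instance, the list is $(1/r)$-biased.*
2. *For a YES instance with witness $w$, we have $w^\top Z_x=0$ for at least an $r^{-40/\gamma}$ fraction of $x$.*

*Proof.* Let $t=\lceil4/(\gamma\delta)\rceil$, so that $t\le5/(\gamma\delta)\le M$. Identify the indices $1,\dots,M$ with the field $\mathbb F_M$ and fix distinct $c_1,\dots,c_t\in\mathbb F_M$. Assign to each $v=(v_0,v_1)\in\mathbb F_M^2$ the $t$ indices $v_0+c_iv_1$. For uniform $v$, these are uniform and pairwise independent.

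For $w\ne0$, let $B_w$ be the set of $v$ such that $\langle w,a_j\rangle=0$ for all indices $j$ of $v$. In a NO instance, Chebyshev's inequality bounds the density of every $B_w$ by $1/(t\gamma\delta)\le1/4$. For a witness $w$, a union bound shows that $B_w$ has density at least $1-t\delta\ge1-5/\gamma$.

Place the graph of Fact 3 on $\mathbb F_M^2$. Let $A$ be its walk matrix, and let $P$ be multiplication by the indicator of $B_w$. A walk of $\ell=2\log r$ steps from a uniform vertex stays in $B_w$ with probability
$$\pi_w=\langle\mathbf 1,(PAP)^\ell\mathbf 1\rangle .$$
In a NO instance, $\|PAP\|\le\|PJP\|+\|A-J\|\le1/2$, so $\pi_w\le r^{-2}$. For a witness, we use that $PAP$ is symmetric and $\ell$ is even. The spectral theorem and Jensen's inequality give
$$\pi_w\ge\langle\mathbf 1,PAP\mathbf 1\rangle^\ell\ge(1-10/\gamma)^\ell\ge r^{-40/\gamma}.$$

The vertices of a walk carry $L=(\ell+1)t\le r^2$ indices $j_1,\dots,j_L$. Take the $r^{-2}$-biased list in $(\mathbb F_2^r)^L$ from Fact 2. For each walk and each entry $(y_1,\dots,y_L)$ of this list, output
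$$Z=\sum_{c=1}^La_{j_c}y_c^\top .$$
There are $M^2D^\ell Q^2$ outputs, where $Q\le2r^5$. This number is a power of two and is at most $r^{C_0}$.

If the walk stays in $B_w$, then $w^\top Z=0$. This proves part 2.

For part 1, let $W\neq0$ be a $d\times r$ matrix and let $w$ be a nonzero column of it. We have $\langle W,Z\rangle=\sum_c\langle W^\top a_{j_c},y_c\rangle$. Unless the walk stays in $B_w$, this is a nonzero linear form in $(y_1,\dots,y_L)$. Hence $|\mathbb E(-1)^{\langle W,Z\rangle}|\le\pi_w+r^{-2}\le1/r$. ∎

**Lemma 3.** *Let $G=\mathbb F_2^b$ and $s\ge2$, and let $E$ be a $\lambda$-biased list in $G^s$. Choose $x_0\in G^s$ and $e_1,\dots,e_{s^2}\in E$ uniformly and independently, and put $x_i=x_{i-1}+e_i$. For $1\le i\le s^2$, let $\xi_i\in G$ be the coordinate of $x_i$ whose position is congruent to $i$ modulo $s$.*

1. *If $f:G\to\{\pm1\}$ has $|\mathbb Ef|\le\lambda$, then $|\mathbb E\prod_if(\xi_i)|\le2^{s^2}\lambda^{s(s-1)}$.*
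2. *If $B\subseteq G$ has density $p$, then all $\xi_i$ lie in $B$ with probability at least $p^{s^2}-s^2\lambda$.*

*Proof.* On functions $\phi:G^s\to\mathbb R$, define $(T\phi)(x)=\mathbb E_{e\in E}\,\phi(x+e)$. Then $T=J+R$, where $R$ is diagonal in the character basis, $R\mathbf 1=0$ and $\|R\|\le\lambda$. For $f:G\to[-1,1]$, let $F_i$ be multiplication by $f$ applied to the $i$-th coordinate. Then $\|F_i\|\le1$ and
$$\mathbb E\prod_if(\xi_i)=\langle\mathbf 1,K^s\mathbf 1\rangle,\qquad K=TF_1TF_2\cdots TF_s .$$

For part 2, let $f$ be the indicator of $B$. Replace the $s^2$ copies of $T$ by $J$ one at a time. Each replacement changes the value by at most $\lambda$, and the final value is $p^{s^2}$.

For part 1, expand $K$ into $2^s$ terms $X_1F_1\cdots X_sF_s$ with $X_i\in\{J,R\}$. Suppose $i<j$ are successive positions of $J$ in a term. The product from $X_i$ through $X_j$ equals $cJ$, where
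$$c=\langle\mathbf 1,F_iRF_{i+1}\cdots RF_{j-1}\mathbf 1\rangle .$$
If $j=i+1$, then $c=\mathbb Ef$. If $j>i+1$, let $H$ be the span of the characters that are nontrivial on coordinate $j-1$. The function $RF_{j-1}\mathbf 1$ lies in $H$, and each of $R,F_i,\dots,F_{j-2}$ preserves $H$. Since $H\perp\mathbf 1$, we get $c=0$. In both cases $|c|\le\lambda^{j-i}$.

So a term whose first and last $J$ are at positions $i_1\le i_2$ has norm at most
$$\lambda^{i_1-1}\cdot\lambda^{i_2-i_1}\cdot\lambda^{s-i_2}=\lambda^{s-1}.$$
The term with no $J$ has norm at most $\lambda^s$. Thus $\|K\|\le2^s\lambda^{s-1}$, and part 1 follows. ∎

*Proof of Theorem 1.* Let $r=M^{\lceil2/\varepsilon\rceil}$ and $s=\lceil(C_0+3)/\varepsilon\rceil$.

**Construction.** Take $(Z_x)_{x\in G}$ from Lemma 2. Take a $(1/r)$-biased list $E$ in $G^s$ from Fact 2, so that $r^2\le|E|\le(2bsr)^2=r^{2+o(1)}$. Create one feature for each outcome of the experiment in Lemma 3, and give it the matrix $Z_{\xi_1}+\dots+Z_{\xi_{s^2}}$. Call these matrices $V_1,\dots,V_n$. Then $n=|G|^s|E|^{s^2}$, so
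$$r^{2s^2}\le n\le r^{2s^2+C_0s+o(1)}. \tag{2}$$

Let $\nu=\lceil\log(n+1)\rceil$ and $\tau=\lfloor r/(4\nu)\rfloor$. Choose distinct nonzero $\alpha_1,\dots,\alpha_n\in\mathbb F_{2^\nu}$. Writing field elements as $\nu$-bit vectors in a fixed basis, set
$$g_i=(V_i,\alpha_i,\alpha_i^2,\dots,\alpha_i^\tau),\qquad k=(d-1)r+\tau\nu .$$
Output the complete instance on these features. This takes polynomial time.

By the Vandermonde determinant, any $\tau$ of the suffixes are linearly independent, and hence so are any $\tau$ of the $g_i$. Since $k\le dr\le r^{1+\varepsilon/2}$, we have $k^{1-\varepsilon}\le r^{1-\varepsilon/2}\le\tau\le r/4$. This gives the required independence. It also gives $k^+\le dr-r/2$.

**YES case.** For a witness $w$, the subspace $\{(V,h):w^\top V=0\}$ has dimension $k$. By part 2 of Lemmas 2 and 3,
$$q(k)/n\ \ge\ r^{-40s^2/\gamma}-s^2/r .$$
For $\gamma=\log^2M$ the right side is $1-o(1)$, and (1) gives $\mathrm{OPT}(k)\ge1-\varepsilon$. For the constant $\gamma=80s^2$, (1) and (2) give $\mathrm{OPT}(k)\ge1/(2r)\ge n^{-\varepsilon}$.

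**NO case.** For $W\ne0$, apply part 1 of Lemma 3 to $f(x)=(-1)^{\langle W,Z_x\rangle}$, whose mean is bounded by Lemma 2. It follows that $V_1,\dots,V_n$ is $\beta$-biased with $\beta=2^{s^2}r^{-s(s-1)}$. By (2) and the choice of $s$,
$$n\beta^2\le r^{(C_0+2)s+o(1)}\le n^\varepsilon/2 .$$

Let $U$ be a subspace of dimension at most $k^+$, and let $U'$ be its projection to the matrix coordinates. Then $U'$ has codimension at least $r/2$. For independent uniform $i$ and $j$,
$$\Pr[g_i+g_j\in U]\le\Pr[V_i+V_j\in U']=\mathop{\mathbb E}_{W\in U'^\perp}\Big(\mathop{\mathbb E}_i(-1)^{\langle W,V_i\rangle}\Big)^2\le2^{-r/2}+\beta^2\le n^{-1+\varepsilon}.$$
The event always holds when $i=j$, so conditioning on $i\ne j$ cannot raise its probability. Lemma 1 now gives $\mathrm{OPT}(k^+)\le n^{-1+\varepsilon}$. ∎

## Appendix C Proof of Theorem 2

The following lemma adapts the usual union bound for random subspace-evasive sets to pairs.

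**Lemma 4.** *Let $b\le N$ and $\ell\le n$ be positive integers with $(b-2\log n)\ell\ge b(N+1)$. Let $g_1,\dots,g_n$ be independent $2^{-b}$-biased vectors in $\mathbb F_2^N$. With probability at least $1-2^{-b}$, every subspace of dimension at most $N-b$ contains $g_i+g_j$ for at most $\binom\ell2$ pairs $i<j$.*

*Proof.* It suffices to treat subspaces $U$ of codimension exactly $b$. There are at most $2^{bN}$ of them. For each such $U$ and each vector $z$,
$$\Pr[g_i\in z+U]=\mathop{\mathbb E}_{w\in U^\perp}(-1)^{\langle w,z\rangle}\,\mathbb E(-1)^{\langle w,g_i\rangle}\le2^{-b}+2^{-b}.$$

Join $i$ and $j$ when $g_i+g_j\in U$, and call the resulting graph $\Gamma_U$. Fix a forest with $\ell$ edges on $\{1,\dots,n\}$. Root its trees and reveal each parent's vector before those of its children. This shows that the forest lies in $\Gamma_U$ with probability at most $2^{(1-b)\ell}$.

There are at most $(n^2/2)^\ell$ such forests. So the probability that some $\Gamma_U$ contains one is at most
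$$2^{bN-(b-2\log n)\ell}\le2^{-b}.$$

Suppose this does not happen. Each $\Gamma_U$ is a disjoint union of cliques, one for each occupied coset. Their sizes $n_c$ satisfy $\sum_c(n_c-1)\le\ell-1$, and in particular $n_c\le\ell$. The number of edges is therefore $\sum_cn_c(n_c-1)/2\le\ell(\ell-1)/2$. ∎

*Proof of Theorem 2.* Set
$$r=M^{\lceil2/\varepsilon\rceil},\qquad N=2dr,\qquad k=N-r,\qquad n=\lceil N^{1/\kappa}\rceil,$$
$$\tau=\Big\lceil\frac{k}{5\log n}\Big\rceil,\qquad b=\Big\lceil\frac{8\log n}{\varepsilon}\Big\rceil,\qquad L=\Big\lceil\frac b{\gamma\delta}\Big\rceil .$$
All these quantities are polynomially bounded in $M$, and $b=O(\log M)$. Since $d\to\infty$, we have $k=(1-o(1))N=(1-o(1))n^\kappa$.

**Construction.** Draw $g_1,\dots,g_n$ as independent copies of
$$g=\Big(\sum_{c=1}^La_{j_c}y_c^\top,\ h\Big)\in\mathbb F_2^{d\times r}\times\mathbb F_2^{dr},$$
where all $j_c\in\{1,\dots,M\}$, all $y_c\in\mathbb F_2^r$ and $h\in\mathbb F_2^{dr}$ are uniform and independent. Output the complete instance with budget $k$.

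The probability that some nonempty set of at most $\tau$ suffixes $h$ sums to zero is at most $(n+1)^\tau2^{-N/2}=o(1)$. So the output is a valid $\tau$-FoN instance with probability $1-o(1)$.

**YES case.** For a witness $w$, the subspace $\{(Z,h):w^\top Z=0\}$ has dimension $k$. Since $\delta L\le2b/\gamma$, it contains each $g_i$ independently with probability at least
$$(1-\delta)^L\ge4^{-\delta L}\ge2^{-4b/\gamma}.$$
By Chebyshev's inequality, $q(k)/n\ge2^{-4b/\gamma}-n^{-1/4}$ with probability $1-o(1)$.

For $\gamma=\log^2M$ this bound is $1-o(1)$, and (1) gives $\mathrm{OPT}(k)\ge1-\varepsilon$. For a constant $\gamma\ge100/\varepsilon^2$ we have $2^{-4b/\gamma}\ge n^{-0.36\varepsilon}$, and (1) gives $\mathrm{OPT}(k)\ge n^{-\varepsilon}$.

**NO case.** We first show that $g$ is $2^{-b}$-biased. Consider a nonzero test vector $(W,h')$. If $h'\ne0$, its inner product with $g$ is uniform. Otherwise $W$ has a nonzero column $w$. Given the indices $j_c$, the inner product $\sum_c\langle W^\top a_{j_c},y_c\rangle$ is then uniform unless $\langle w,a_{j_c}\rangle=0$ for all $c$. That event has probability at most $(1-\gamma\delta)^L\le2^{-b}$.

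Next, $k\le2r^{1+\varepsilon/2}$ implies $k^{1-\varepsilon}\le r/2$. Hence $k^+\le N-r/2\le N-b$.

Put $\ell=\lceil(N+1)/(1-\varepsilon/4)\rceil$, which is at most $n$. Since $b-2\log n\ge(1-\varepsilon/4)b$, Lemma 4 applies. Together with Lemma 1, it shows that with probability $1-o(1)$,
$$\mathrm{OPT}(k^+)\le\frac{\binom\ell2}{\binom n2}\le\Big(\frac\ell n\Big)^2=\frac{1+o(1)}{(1-\varepsilon/4)^2}\Big(\frac kn\Big)^2\le(1+\varepsilon)\Big(\frac kn\Big)^2 .\qquad∎$$

## Appendix D Proofs of the Remaining Statements

*Proof of Corollary 1.* Take the vectors $g_i$ from either reduction and use them as the data points of a Parity-FoN instance. They are distinct because $\tau\ge2$. We now write $m$ for their number and $n=k+r$ for their dimension. By Lemma 1, the optimum with budget $k$ is $q(k)/m$.

In the YES case, both proofs show that $q(k)/m=1-o(1)$. With constant $\gamma$, they show that $q(k)/m\ge m^{-\varepsilon}$.

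In the NO case, apply (1) with budget $k^+$ to the complete $\tau$-FoN instance on the same vectors. For the reduction of Theorem 2 this gives
$$q(k^+)\le\sqrt{1+\varepsilon}\,k+1\le(1+\varepsilon)k,$$
which proves part 2.

For the reduction of Theorem 1 it gives $q(k^+)/m\le m^{-(1-\varepsilon)/2}+1/m\le m^{-1/4}$. By (2), $n\le r^2\le m^\varepsilon$, so the optimum is at most $n^{-1/(4\varepsilon)}$. Decreasing $\varepsilon$ only strengthens the statement, so we may take $\varepsilon\le1/(4C)$. This proves part 1. ∎

*Proof of Corollary 2.* Suppose the claim fails. Then the selector obtains $u(S)>n^{-1+\varepsilon}$ on all but finitely many instances with $\mathrm{OPT}(k)\ge1-\varepsilon$. Computing $u(S)$ would solve the gap problem of Theorem 1 in polynomial time. ∎

*Proof of Proposition 1.* View the data points as the edges of a graph on the features.

(1) Deleting a vertex of minimum degree from a $j$-vertex graph keeps at least a $(j-2)/j$ fraction of the edges. Repeat until $k+1$ vertices remain. The surviving fraction is at least $\frac{k(k+1)}{n(n-1)}\ge(k/n)^2$. Select a spanning forest of the remaining graph. It has at most $k$ edges. The label vector of each surviving edge is the sum of those along a forest path, so Lemma 1 gives the claim.

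(2) A selection $S$ and one further edge involve at most $\min\{n,2k+2\}$ features, whose vectors are linearly independent. So an edge is in the span of $S$ exactly when its endpoints are connected in $S$.

Let $e_j$ be the largest number of edges induced by $j$ vertices. Then $m\,\mathrm{OPT}(k)\le e_{\min\{2k,n\}}\le4e_{k+1}$, where the second inequality follows from the deletion argument in (1). The algorithm of Bhaskara et al. (2010) finds $k+1$ vertices that induce $\Omega(n^{-1/4-\varepsilon})\,e_{k+1}$ edges. Select a spanning forest of the subgraph they induce.

(3) Let $U$ be an optimal subspace. At least half of all pairs share a coset of $U$, so some coset contains $n'\ge n/2$ of the vectors. These span a space of dimension at most $k+1$. For large $n$ we have $k+1<n'$, so $\tau\le k+1$.

Let $t=\lfloor\tau/2\rfloor$, which we may assume is positive. By independence, the $t$-element subsets of these $n'$ vectors have distinct sums. Hence
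$$2^{k+1}\ge\binom{n'}t\ge\Big(\frac n{k+1}\Big)^t,$$
which gives $t=O(k/\log n)$.

(4) For a set $F$ of data points, let $\mathrm{rk}(F)$ be the rank of its label vectors. The function
$$\Psi(F)=\eta\,\frac{\mathrm{rk}(F)}k+\Big(1-\frac{|F|}m\Big)$$
is submodular, so it can be minimized in polynomial time (Grötschel et al., 1981). Taking the points in an optimal subspace shows that the minimum is at most $\eta+\eta^2$. Both terms of $\Psi$ are nonnegative. So a minimizer $F$ has $\mathrm{rk}(F)\le(1+\eta)k$ and $|F|\ge(1-2\eta)m$. Select a basis of $F$. ∎

## Appendix E Limitations

- Our instances have either correlated types or more than two nonzero features per point. With neither relaxation, the problem is equivalent to densest $k$-subgraph up to constant factors, and we do not improve its known hardness.
- The exact thresholds need randomized reductions. Under P ≠ NP alone, we reach exponent $1-\varepsilon$ for $\tau$-FoN, rather than $2-\varepsilon$.
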